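# Complexity of Strong Opacity and A-Diagnosability for Discrete Event Systems with Independent Modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masopust and Yin showed that current-state opacity and A-diagnosability of modular discrete event systems are EXPSPACE-complete, and only PSPACE-complete if all shared events are observable. We ask whether this drop survives when the observer wants to know that the system *has visited* a given global state. It does not. Deciding strong (infinite-step) opacity is EXPSPACE-complete even if the modules, which may be nondeterministic, share no events, all events are observable, and a single global state is secret. The proof forces independent modules into lockstep by a fair-division argument. For the same systems, strong $K$-step opacity with $K$ in binary is coNEXPTIME-complete. Finally, if the fault states form a product of local sets, A-diagnosability is PSPACE-complete for modules that share no events, and EXPSPACE-complete as soon as they share one observable event. In all results, the number of modules is part of the input.

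## 1. Introduction

A large discrete event system (DES) is usually given as a parallel composition of small automata, called modules. The composition can be exponentially larger than its description, so it matters which restrictions on the interaction of the modules make verification cheaper. The most drastic restriction is to allow no interaction at all. We call modules with pairwise disjoint alphabets *independent*.

Opacity and diagnosability describe what an observer can infer about such a system. Current-state opacity requires that the observer is never sure that the present state is secret. Strong opacity [6, 10, 8] requires that the observer is never sure that a secret state has been visited, and its $K$-step version concerns visits during the last $K$ observations. A-diagnosability [15] requires that, after a fault, it always remains possible for the observer to become sure of the fault.

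Masopust and Yin [11] proved that current-state opacity and A-diagnosability of fault events are EXPSPACE-complete for modular systems. They traced this complexity to shared unobservable events. Without such events, the state estimate is a product of local estimates, and the problems are PSPACE-complete. The picture in concurrency theory is similar. Comparing the behaviors of composed automata is EXPSPACE-hard in the presence of hiding, renaming, or interleaving of operands that use the same letters [12, 14, 16], whereas Valmari and Kervinen [16] obtain PSPACE for plain alphabet-based synchronization. Independent, fully observable modules use none of the expensive operations.

For monolithic systems, Balun and Masopust [1, 2, 3] gave polynomial transformations of strong opacity to weak opacity, and of the weak notions to current-state opacity. One may therefore expect the PSPACE bound of [11] to extend to strong opacity. Compositional algorithms exist for current-state and weak $K$-step opacity [13], but we are not aware of any work on the modular complexity of the strong notions.

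We show that the expectation is wrong, even for independent modules. We also treat the corresponding question for diagnosis, where the fault is a visit to a global state rather than an event. The table gives the classes for which the problems are complete. Secret and fault sets are products of local sets.

| | Independent modules | All shared events observable |
|---|---|---|
| Current-state opacity; A-diagnosability of fault events [11] | PSPACE | PSPACE |
| Strong opacity | EXPSPACE | EXPSPACE |
| Strong $K$-step opacity, $K$ in binary | coNEXPTIME | coNEXPTIME |
| A-diagnosability of fault states | PSPACE | EXPSPACE |

The EXPSPACE and coNEXPTIME lower bounds need only one secret or fault state and no unobservable events.

The main difficulty is that independent modules can neither agree on a nondeterministic guess nor keep pace with each other. We obtain both from the sole requirement that all runs visit one state. The idea comes from a theorem of Dubins and Spanier [5]: unless $n$ people value a cake identically, it can be divided so that everybody does strictly better than $1/n$. In our proof, the cake is time, and each module measures time by its own steps.

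## 2. Preliminaries and Definitions

The language accepted by a nondeterministic finite automaton (NFA) $A$ is denoted by $L_m(A)$. A *DES* is an NFA $G=(Q,\Sigma,\delta,I)$ without marking, together with a set $\Sigma_o\subseteq\Sigma$ of observable events. It is *fully observable* if $\Sigma_o=\Sigma$. A *path* is a finite sequence of consecutive transitions, and a *run* is a path from an initial state. The *observation* of a path is the sequence of its observable events. The observations of $G$ are those of its runs, and $R_G(u)$ is the set of last states of runs with observation $u$.

A *modular system* is a parallel composition $G=G_1\|\cdots\|G_n$, given by its modules $G_i=(Q_i,\Sigma_i,\delta_i,I_i)$. An event is executed jointly by all modules whose alphabets contain it. It is *shared* if there are at least two such modules, and *private* otherwise. As usual, every state of a module has an outgoing transition, and no module has a cycle of unobservable transitions.

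For a word $w$, we write $w_i$ for its projection to the $i$-th alphabet. If all shared events are observable, then [11]

$$R_G(u)=R_{G_1}(u_1)\times\cdots\times R_{G_n}(u_n). \tag{1}$$

A *box* is a set $S_1\times\cdots\times S_n$ with $S_i\subseteq Q_i$, given by its factors. We use Savitch's theorem without further mention.

Our lower bounds start from tiling problems. An instance consists of a finite set $D$ of tiles, relations $H,V\subseteq D^2$, tiles $d_0,d_f$, and a number $k\ge1$ in unary. A *tiling* is an array of tiles with $2^k$ columns and at least one row such that:

- the first row begins with $d_0$, and the last row ends with $d_f$;
- horizontally consecutive tiles are related by $H$;
- vertically consecutive tiles are related by $V$.

Deciding whether a tiling exists is EXPSPACE-complete. Deciding whether a *square* tiling, with $2^k$ rows, exists is NEXPTIME-complete; see [17].

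## 3. Modular Strong Opacity

We first recall the property, in a form that covers nondeterministic systems.

**Definition 1 (Strong opacity [6, 10, 8]).** Let $Q_S$ be a set of secret states of a DES $G$. An observation $u$ of $G$ is *revealing* if every run with observation $u$ contains a state of $Q_S$. The system is *strongly opaque* if it has no revealing observation.

**Definition 2 (Modular strong opacity).** Given modules $G_1,\dots,G_n$ and a box $Q_S$, decide whether $G_1\|\cdots\|G_n$ is strongly opaque with respect to $Q_S$.

**Example 3.** Let $G_i$ have states $0$ and $1$, both initial, and one private observable event that swaps them. Let $(1,\dots,1)$ be the only secret state. Every state estimate is $\{0,1\}^n$, so the system is current-state opaque. However, the $2^n-1$ swaps of a Gray code lead every run through every state, and hence form a revealing observation. The states reached by runs that have avoided the secret so far do not, in general, form a box.

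The reduction uses an intermediate notion. Let $\Sigma_1,\dots,\Sigma_n$ be disjoint alphabets, and let $w$ be a word over their union. The *position* of component $i$ at *time* $s\in\{0,\dots,|w|\}$ is the number of events of $\Sigma_i$ among the first $s$ events of $w$.

A *test* is a tuple $\mathcal A=(A_1,\dots,A_n)$, where $A_i$ is an NFA over $\Sigma_i$ with a distinguished set of *lit* states. A *choice* for $w$ consists of an accepting run of each $A_i$ on $w_i$. The choice *meets* if, at some time, each of these runs is in a lit state at its current position. The word $w$ *passes* the test if every choice for $w$ meets. In particular, $w$ passes if there is no choice.

We proceed in three steps. We encode tilings by a list of tests, merge the list into one test, and turn that test into a modular system.

**Lemma 4.** *From a tiling instance, one can compute in polynomial time $n\ge2$ disjoint alphabets and a list of tests over them such that a tiling exists if and only if some word passes all the tests. The same holds for square tilings, and then the word can be taken of length at most $2n(2k+1)4^k$.*

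*Proof.* We encode an array row by row over $\Delta=\{0,1\}\cup D$. Each cell gives a *block* consisting of its $k$-bit column number, least significant bit first, followed by its tile. A word is *well formed* if it encodes an array that satisfies all conditions of a tiling except possibly $V$.

An NFA of polynomial size accepts the words that are not well formed. It guesses a format error, a wrong first or last block, a violation of $H$, or a bit at which two consecutive column numbers fail to increase by one modulo $2^k$. For square tilings, we instead number the cells from $0$ to $4^k-1$ using $2k$ bits, and only the last block may carry the last number. The first $k$ bits still give the column.

Let $n=k+1$, and let $\Sigma_i$ be a private copy of $\Delta\cup\{\#\}$. The *padding* of $a_1a_2\cdots a_t$ is $a_1\#a_2\#\cdots a_t\#$. The *type* of a position is the letter just read, regardless of the copy. Position $0$ has type $\#$. We use the following tests.

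**(A)** For every $i$: the NFA $A_i$ accepts the words that are not paddings of well-formed words. The other NFAs accept everything, and no state is lit.

**(B)** For all $i\ne j$ and every type $a$: the NFA $A_i$ guesses one position of type $a$ and is lit only there. The other NFAs accept everything. The NFA $A_j$ is lit exactly at the positions of type $a$, and the remaining ones are always lit.

**(C)** For every $(d,d')\in D^2\setminus V$: for $i\le k$, the NFA $A_i$ guesses a bit $b_i$ and is lit exactly at the tiles of blocks whose $i$-th bit is $b_i$. The NFA $A_n$ guesses a row other than the last. It is lit exactly at the tiles different from $d$ in that row and at the tiles different from $d'$ in the next row.

Suppose that a tiling exists. Let the components read its padded encoding in round-robin order. This word has the stated length in the square case, and it passes (A). For every $t$, all components are simultaneously at position $t$, so it passes (B). In (C), the guessed column and row determine two vertically consecutive cells. Their tiles are not $(d,d')$, so the choice meets at one of them.

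Conversely, let $w$ pass all tests. By (A), every $w_i$ is the padding of a well-formed word. In particular, consecutive positions have different types.

Fix $i\neq j$. Write $t\sim t'$ if position $t$ of $i$ and position $t'$ of $j$ have the same type and are occupied at a common time. By (B), every position of either component has a partner. If $t$ had two partners $t'<t''$, then $t'+1<t''$, and position $t'+1$ of $j$ would overlap only position $t$ of $i$. Their types differ, so $t'+1$ would have no partner. By symmetry, $\sim$ is a bijection. It preserves order, and hence it is the identity.

Thus all components read the same array. Moreover, their positions never differ by more than one, since otherwise an intermediate position would not overlap its partner. Tiles occupy odd positions, so a choice in (C) can meet only when all components are at the same cell. If two vertically consecutive cells carried a pair $(d,d')\notin V$, the choice that guesses their column and the first of their rows would never meet. Hence the array is a tiling. ∎

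Merging the tests is the main step. If each component simply guesses which test to run, different components guess different tests. We will add a prelude during which all disagreeing guesses meet. This works only if the components traverse the prelude at nearly the same speed, which the next lemma allows us to enforce.

For $n\ge2$ and $m\ge1$, put

$$\ell=(16n^4m)^3,\qquad T=m\ell .$$

For $0\le j<m$, *phase* $j$ is the set $\{j\ell,\dots,(j+1)\ell-1\}$. A set $U\subseteq\{0,\dots,T-1\}$ is *sparse* if

$$|U|<\frac Tn\qquad\text{and}\qquad |U\cap J|<\frac{\ell}{n-1}\ \text{ for every phase } J .$$

Thus $n$ sparse sets cannot cover $\{0,\dots,T-1\}$, and $n-1$ sparse sets cannot cover a phase.

**Lemma 5.** *Let $x(0),\dots,x(nT)$ be a sequence in $\mathbb N^n$ from $(0,\dots,0)$ to $(T,\dots,T)$ in which every step increments one coordinate. Suppose that $x_a(s_0)-x_b(s_0)\ge\ell$ for some $a,b,s_0$. Then there are sparse sets $U_1,\dots,U_n$ such that, for every $s$, some $i$ satisfies $x_i(s)\in U_i\cup\{T\}$.*

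*Proof.* Let $N=nm$ and $h=16n^3N$. Then $\ell=h^3$ and $2Nh^2=\ell/(8n^3)$. Divide the times $0,\dots,nT-1$ into $Nh^2$ *chunks* of $h$ consecutive times.

Let $\tau$ be the largest multiple of $h$ not exceeding $s_0$. Put $y=x(\tau)$ and $g=y_a-y_b$, so that $\ell/2\le\ell-h\le g\le T$. Let $\sigma_a=-1$, $\sigma_b=1$, and $\sigma_i=0$ otherwise. With $\eta=1/(4n^2)$, define

$$\beta_i=\frac1n-\frac{\eta}{T}\Bigl(\sigma_iy_i+\frac gn\Bigr),\qquad \alpha_i=\beta_i+\eta\sigma_i .$$

All these numbers are within $2\eta$ of $1/n$. Since $\sum_i\sigma_i=0$ and $\sum_i\sigma_iy_i=-g$, both $\alpha$ and $\beta$ are probability vectors. For every $i$,

$$\alpha_iy_i+\beta_i(T-y_i)=\frac Tn-\frac{\eta g}{n}\le\frac Tn-\frac{\ell}{8n^3}. \tag{2}$$

Give every chunk an owner in $\{1,\dots,n\}$, independently at random. Use the distribution $\alpha$ for the chunks before $\tau$, and $\beta$ for the others. Let

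$$U_i=\{x_i(s)\mid s\text{ lies in a chunk owned by }i\}\setminus\{T\}.$$

These sets have the required covering property for every outcome. It remains to find an outcome for which they are sparse.

Let $J$ be a phase or the whole set $\{0,\dots,T-1\}$. Let $Z_{i,J}$ count the times $s$ in chunks owned by $i$ with $x_i(s)\in J$ and $x_i(s+1)=x_i(s)+1$. Of the values that $x_i$ takes in a chunk, all but at most one are incremented at a time in that chunk. Hence

$$|U_i\cap J|\le Z_{i,J}+Nh^2 .$$

The variable $Z_{i,J}$ is a sum of $Nh^2$ independent variables with values in $[0,h]$, so its variance is at most $Nh^4/4$. By Chebyshev's inequality, $Z_{i,J}\ge \mathbb E Z_{i,J}+Nh^2$ has probability at most $1/(4N)$. There are $n(m+1)\le2N$ pairs $(i,J)$. Some outcome therefore satisfies

$$|U_i\cap J|<\mathbb EZ_{i,J}+\frac{\ell}{8n^3}\qquad\text{for all } i \text{ and } J .$$

If $J$ is the whole set, the expectation is the left-hand side of (2), and so $|U_i|<T/n$. If $J$ is a phase, the expectation is at most $(1/n+2\eta)\ell$, and so $|U_i\cap J|<(1/n+1/n^2)\ell<\ell/(n-1)$. ∎

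**Lemma 6.** *Let $\mathcal A^1,\dots,\mathcal A^r$ be tests over $\Sigma_1,\dots,\Sigma_n$, where $n\ge2$, and let $c_1,\dots,c_n$ be new events. One can compute in polynomial time a number $T$ and a test $\mathcal B=(B_1,\dots,B_n)$ with $L_m(B_i)=c_i^T\Sigma_i^*$, in which every $B_i$ has a lit initial state, such that:*

1. *if $w$ passes every $\mathcal A^\mu$, then $(c_1\cdots c_n)^Tw$ passes $\mathcal B$;*
2. *if $v$ passes $\mathcal B$ and $v_i\in L_m(B_i)$ for all $i$, then erasing $c_1,\dots,c_n$ from $v$ gives a word that passes every $\mathcal A^\mu$.*

*Proof.* Let $M=\{1,\dots,r\}$. We use the following tuples $(X_1,\dots,X_n)$ of subsets of $M$, called *patterns*.

- For every $i$, the pattern $\Pi_i$ has $X_i=\emptyset$ and all other entries equal to $M$.
- For every $\mu\in M$ and $i\ge2$, the pattern $\Pi_{\mu,i}$ has $X_1=\{\mu\}$, $X_i=M\setminus\{\mu\}$, and all other entries equal to $M$.

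No element of $M$ belongs to all entries of a pattern. Let $m$ be twice the number of patterns, and define $\ell$, $T$ and the phases as above. Assign the patterns bijectively to the even phases.

The NFA $B_i$ is the disjoint union of $r+1$ parts.

- *Mode $\mu\in M$* reads $c_i^T$ and then behaves as $A_i^\mu$, with position $T$ playing the role of position $0$. It is lit at a position $t<T$ if and only if $t$ lies in an even phase whose pattern satisfies $\mu\in X_i$.
- The *guard* accepts $c_i^T\Sigma_i^*$. It guesses a sparse set $U_i$ and is lit exactly at the positions in $\{0,\dots,T-1\}\setminus U_i$. It stores its position up to $T$, two counters and one bit, so it has $O(T^3)$ states.

The construction is polynomial. The guess $U_i=\emptyset$ gives a lit initial state.

To prove (1), consider a choice for $(c_1\cdots c_n)^Tw$. For every $t<T$, all components are at position $t$ at time $nt$. There are four cases.

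- *All runs are guards.* Their $n$ sparse sets miss some $t<T$, and the choice meets at that position.
- *The $i$-th run is a guard, and some run is not.* The runs that are not guards are lit throughout the phase of $\Pi_i$. The sparse sets of the at most $n-1$ guards miss a position of this phase, and the choice meets there.
- *The runs have modes $\mu_1,\dots,\mu_n$ with $\mu_i\ne\mu_1$ for some $i$.* The choice meets in the phase of $\Pi_{\mu_1,i}$.
- *All runs have the same mode $\mu$.* The choice meets because $w$ passes $\mathcal A^\mu$.

To prove (2), let $x_i$ denote the number of events $c_i$ read so far along $v$. If two of these numbers ever differed by at least $\ell$, Lemma 5 would give a choice of guards that never meets. Hence they always differ by less than $\ell$.

Let $w$ be the word obtained from $v$ by erasing $c_1,\dots,c_n$. A choice of $\mathcal A^\mu$ for $w$ gives a choice of $\mathcal B$ for $v$ with all runs in mode $\mu$. The latter meets at some time. Regard the value $T$ as an additional even phase, numbered $m$. At the meeting time, every $x_i$ lies in an even phase. These phases coincide, since distinct even phases are more than $\ell$ apart.

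The common phase cannot carry a pattern, because $\mu$ would belong to all its entries. Hence $x_i=T$ for all $i$, and the original choice meets as well. ∎

**Lemma 7.** *Let $\mathcal B$ be a test over $\Sigma_1,\dots,\Sigma_n$ in which every $B_i$ has a lit initial state. One can compute in polynomial time independent, fully observable modules $G_1,\dots,G_n$ and a reachable global state $q$ such that the following are equivalent:*

1. *some word $w$ with $w_i\in L_m(B_i)$ for all $i$ passes $\mathcal B$;*
2. *the system $G_1\|\cdots\|G_n$ has a revealing observation with respect to $\{q\}$.*

*Moreover, a word $w$ as in (1) gives a revealing observation of length at most $(|w|+1)(1+2n\prod_i|S_i|)+n$, where $S_i$ is the set of lit states of $B_i$.*

*Proof.* Extend $\Sigma_i$ by a private event $\diamond_i$ and by private events $e_s$ for $s\in S_i$. The module $G_i$ is the disjoint union of two parts, both of which keep their initial states.

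The *main part* is $B_i$ with two new states $q_i$ and $z_i$. The event $e_s$ swaps $s$ and $q_i$, and is a self-loop at the other states of $B_i$. The event $\diamond_i$ leads from $z_i$ and from every accepting state of $B_i$ to $z_i$.

The *monitor* is a complete deterministic automaton, over the extended alphabet, for the language

$$W_i=(\Sigma_i\cup\{e_se_s\mid s\in S_i\})^*,$$

from which we delete the $\diamond_i$-transitions that leave accepting states. It has a run on a word if and only if the word has no prefix in $W_i\diamond_i$.

Every state of $G_i$ has an outgoing transition. Let $q=(q_1,\dots,q_n)$. This state is reachable from the lit initial states. Notice that $e_se_s$ returns every state of $B_i$ to itself, and passes through $q_i$ exactly if that state is $s$.

Assume (1). At every time of $w$, including the first and the last, insert the words

$$e_{s_1}\cdots e_{s_n}\,e_{s_1}\cdots e_{s_n}\qquad\text{for all }(s_1,\dots,s_n)\in S_1\times\cdots\times S_n .$$

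Then append $\diamond_1\cdots\diamond_n$. The result is an observation of the stated length. No monitor has a run on its projection, so every run with this observation comes from a choice for $w$. That choice meets in some tuple $(s_1,\dots,s_n)$, and the corresponding inserted word takes the run through $q$.

Assume (2), and let $v$ be revealing. If the monitor of $G_i$ had a run on $v_i$, we could combine it with runs of the other modules and avoid $q$. Hence $v_i$ has a prefix in $W_i\diamond_i$ and is generated by the main part. It follows that $v_i\in W_i\diamond_i^+$, and that the projection $w$ of $v$ to $\bigcup_i\Sigma_i$ satisfies $w_i\in L_m(B_i)$.

Every choice for $w$ lifts to a run on $v$, and this run visits $q$. At that moment, every module is in the middle of a pair $e_se_s$, and its run in the choice is at the lit state $s$. Thus the choice meets. ∎

We are ready for the main result.

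**Theorem 8.** *Deciding modular strong opacity is EXPSPACE-complete. It is EXPSPACE-hard for independent modules and a single secret state under either of the following restrictions:*

1. *all events are observable;*
2. *all modules are deterministic and have one initial state.*

*Proof.* The system is strongly opaque if and only if each of its observations is also an observation of the automaton obtained by deleting the secret states. This is an inclusion between NFAs of exponential size, so the problem is in EXPSPACE.

For (1), Lemmas 4, 6 and 7 produce, in polynomial time, a system that is strongly opaque if and only if the given instance has no tiling. The claim follows because EXPSPACE is closed under complement.

For (2), modify the modules of Lemma 7. Replace each transition $(p,a,p')$ of $B_i$ by a transition from $p$ to a new state under a fresh private unobservable event, followed by an $a$-transition to $p'$. Add a new initial state with fresh private unobservable events leading to the former initial states.

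Erasing the new events maps the new runs onto the old ones; a module that has not left its new initial state is mapped to the initial state of its monitor. This map preserves observations. It also preserves visits to $q$, because no transition entering or leaving $q_i$ was changed. Hence the revealing observations are the same. ∎

**Corollary 9.** *No polynomial-time transformation reduces strong opacity of independent modules to current-state opacity of modular systems whose shared events are all observable and whose secret is given as a box or a list.*

*Proof.* The latter problem is in PSPACE [11], and PSPACE $\ne$ EXPSPACE by the space hierarchy theorem. ∎

Thus the monolithic transformations of [1, 2, 3] have no analogue within this class of modular systems, and this conclusion needs no unproved complexity assumption.

Two features of Theorem 8 are necessary. The number of modules must be unbounded, since otherwise the composition has polynomial size. The secret must also be a joint condition. If a state is secret whenever *some* module is in a local secret state, then the secret states can be deleted module by module. With observable shared events, formula (1) then gives a polynomial-space algorithm.

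## 4. Modular Strong K-Step Opacity

A secret often needs protection only for a limited time.

**Definition 10 (Strong $K$-step opacity [6, 3]).** Let $K\in\mathbb N$. An observation $u$ of $G$ is *$K$-revealing* if every run with observation $u$ contains a secret state that is followed by at most $K$ observable events. The system is *strongly $K$-step opaque* if it has no such observation. In the modular problem, the input consists of the modules, a box $Q_S$, and $K$.

For monolithic systems, the problem is PSPACE-complete, and the complexity of the algorithm of [3] does not depend on $K$. For modular systems, the size of $K$ matters.

**Theorem 11.** *For modular systems whose shared events are all observable, deciding strong $K$-step opacity with $K$ in binary is coNEXPTIME-complete. Hardness holds for independent, fully observable modules and a single secret state. With $K$ in unary, the problem is in PSPACE.*

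*Proof.* Consider a word $uv$ of observable events with $|v|=K+1$. In a run with this observation, the states followed by at most $K$ observable events come after the first event of $v$. Hence whether $uv$ is a $K$-revealing observation depends only on $R_G(u)$ and $v$.

By (1), there are at most $E=2^{|Q_1|+\cdots+|Q_n|}$ estimates, so we may take $|u|<E$. Thus a shortest $K$-revealing observation has length at most $E+K$. It can be guessed and checked on the explicit composition in exponential time.

If $K$ is in unary, we guess $u$ on the fly, storing only the local estimates, and we store $v$. Two reachability searches then check that $v$ can be observed from $R_G(u)$, and that this is impossible without a secret state after its first event. Observations of length at most $K$ are checked in the same way from the initial states. All of this takes polynomial space.

For hardness, apply Lemmas 4, 6 and 7 to square tilings. Their length bounds give a number $K$, computable in polynomial time in binary, such that a square tiling yields a revealing observation of length at most $K$. This observation is $K$-revealing. Conversely, every $K$-revealing observation is revealing, and hence yields a square tiling. ∎

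## 5. Modular A-Diagnosability

Some faults are conditions on several modules at once, such as all vehicles being in the same zone. We therefore consider A-diagnosability [15] with a set $Q_F$ of fault states. A run is *faulty* if it contains a state of $Q_F$, and *fault-free* otherwise.

**Definition 12 (A-diagnosability of fault states).** A DES is *A-diagnosable* with respect to $Q_F$ if every faulty run can be extended to a run whose observation is not the observation of any fault-free run. In the modular problem, the input consists of the modules and a box $Q_F=F_1\times\cdots\times F_n$.

**Theorem 13.** *Deciding modular A-diagnosability of fault states is EXPSPACE-complete. Hardness holds for a single fault state and fully observable modules that share exactly one event.*

*Proof.* Along a run, record its last state, whether it is faulty, and the set of last states of fault-free runs with the same observation. A record has exponential size. The system is A-diagnosable if and only if every reachable faulty record can reach a record whose set is empty. This can be checked in exponential space.

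For hardness, take the system $G$ and the state $q$ from Theorem 8(1), and let $Q_F=\{q\}$. Add a shared observable event $\Box$ that leads from every state of a module to all its initial states.

Suppose that $G$ has a revealing observation $v$. Any run can be extended by $\Box v$. Every run with the resulting observation ends with a run of $G$ on $v$, and is therefore faulty. Hence the new system is A-diagnosable.

Suppose that $G$ has no revealing observation. Every observation of the new system consists of observations of $G$ separated by $\Box$, so it has a fault-free run. A faulty run exists because $q$ is reachable. Hence the new system is not A-diagnosable. ∎

In contrast to strong opacity, the shared event cannot be removed. For the rest of this section, the modules are independent and may have unobservable events.

A *step* of $G_i$ is a path with exactly one observable event. By our standing assumptions, a step is possible from every state. We define three automata over the observable events of $G_i$.

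- $N_i^0$ has state set $Q_i$, and a transition $(p,a,p')$ for every step from $p$ to $p'$ with observation $a$.
- $N_i^1$ is the restriction of $N_i^0$ to $Q_i\setminus F_i$. Its steps begin and end outside $F_i$.
- $N_i^2$ has state set $Q_i\setminus F_i$ and uses only steps that avoid $F_i$ altogether.

Let $L_i^\lambda(p)$ be the prefix-closed language generated by $N_i^\lambda$ from $p$. It is empty if $p$ is not a state of $N_i^\lambda$. A pair $(p,r)\in Q_i^2$ is *$\lambda$-confusable* if $N_i^0$ has a path from $p$ to some $p'$, labeled $u$, such that

$$u\,L_i^0(p')\subseteq L_i^\lambda(r).$$

As in the twin-plant method [9], a *twin* is a pair $(x,y)$ of global states reached, respectively, by a faulty run and a fault-free run with the same observation. A twin is *critical* if there are $\lambda_1,\dots,\lambda_n\in\{0,1,2\}$ with $\sum_i\lambda_i\ge2$ such that each $(x_i,y_i)$ is $\lambda_i$-confusable.

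**Lemma 14.** *A system of independent modules is A-diagnosable with respect to $F_1\times\cdots\times F_n$ if and only if it has no critical twin.*

*Proof.* Let $(x,y)$ be a critical twin. Extend the faulty run from $x$ by the $n$ local paths that witness confusability. Consider any further extension, and let $z$ be the observation made since $x$. Then $z_i\in L_i^{\lambda_i}(y_i)$ for every $i$.

From $y$, execute the corresponding steps one at a time, in the order given by $z$. If some $\lambda_i=2$, module $i$ is never in $F_i$. Otherwise, two modules have $\lambda_i=1$, and during every step at least one of them is idle outside its set $F_i$. In both cases we obtain a fault-free run. Hence the system is not A-diagnosable.

Conversely, suppose that there is no critical twin, and fix a faulty run. We construct an extension that no fault-free run can match.

*The extension.* From every $p\in Q_i$, the automaton $N_i^0$ has a *separating path*: a path whose label belongs to $L_i^\lambda(r)$ only if $(p,r)$ is $\lambda$-confusable. To construct it, treat the pairs $(r,\lambda)$ in turn. If $(p,r)$ is not $\lambda$-confusable, the path built so far has an extension whose label is outside $L_i^\lambda(r)$. By prefix-closure, later extensions stay outside.

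A *probe* of module $i$ consists of an arbitrary step, the steps of a separating path from the state reached, and one more step. A *sweep* of a list $(i_1,\dots,i_k)$ of distinct modules is a probe of $i_1$ with a sweep of $(i_2,\dots,i_k)$ inserted between every two consecutive steps. The sweep of the empty list is empty. By independence, a sweep can be executed from every global state.

Extend the faulty run by $n$ sweeps, each of a list of all the modules, where the $j$-th list ends with $j$. Then append one *final probe* of each module. Suppose, for a contradiction, that a fault-free run $\rho$ has the same observation.

*What a probe shows.* A *gap* of a probe is the part of $\rho$ between two consecutive observable events of that probe. Consider a probe of module $i$ whose first step ends in $p$. The separating path gives three facts.

- (a) The pair $(p,r)$ is $0$-confusable for every state $r$ of module $i$ in the first gap.
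- (b) If module $i$ is outside $F_i$ somewhere in every gap, then $(p,r)$ is $1$-confusable for some such $r$.
- (c) If module $i$ is outside $F_i$ throughout all gaps, then $(p,r)$ is $2$-confusable for some such $r$.

*The twins along $\rho$.* Consider a state $y$ of $\rho$ that occurs after the original observation and before the first observable event of the final probes. Pair it with the state $x$ that the extended run reaches after the same observation, at a boundary between steps. Then $(x,y)$ is a twin. If $y$ lies in the first gap of a probe of module $i$, then $x_i$ is the state $p$ above.

Every component $(x_i,y_i)$ of these twins is $0$-confusable. Indeed, a common word leads in $N_i^0$ from $x_i$ and $y_i$ to the pair given by (a) for the final probe of module $i$. Since no twin is critical, no component is $2$-confusable.

Furthermore, at most one module has a $1$-confusable component in any of these twins. Suppose that $(x_j,y_j)$ and $(x'_k,y'_k)$ are $1$-confusable, where $j\ne k$ and $y'$ is not earlier than $y$ on $\rho$. Starting from the twin $(x,y)$, let only module $k$ move, along its local paths to $x'_k$ and $y'_k$. These paths have the same observation. The second run stays fault-free because $y_j\notin F_j$. The result is a critical twin, which is impossible.

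*The contradiction.* Choose $j$ so that no other module has a $1$-confusable component, and consider the sweep of the list $(i_1,\dots,i_n)$ with $i_n=j$. If $n>1$, then by (b), module $i_1$ stays in $F_{i_1}$ throughout some gap of its probe. This gap contains all gaps of a probe of $i_2$.

Repeating the argument, we find a probe of $j$ during whose gaps every other module $i$ stays in $F_i$. By (c), module $j$ is in $F_j$ at some point of these gaps. At that point, $\rho$ is in $Q_F$, a contradiction. ∎

The last step is related to the overlapping-interval criterion of Garg and Waldecker [7], which concerns conjunctions of local conditions in a single recorded computation.

**Theorem 15.** *For independent modules and a box of fault states, deciding A-diagnosability is PSPACE-complete.*

*Proof.* The automata $N_i^\lambda$ can be computed in polynomial time. To decide whether $(p,r)$ is $\lambda$-confusable, guess the path from $p$ on the fly, maintain the set of states reached from $r$ in $N_i^\lambda$, and finally test an inclusion of NFAs. This takes polynomial space.

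Twins can be found by a search that stores two global states and a fault flag. Hence the existence of a critical twin is decidable in polynomial space, and Lemma 14 gives membership.

For $n=1$, the problem contains monolithic A-diagnosability, since a module can record the fault event in its state. That problem is PSPACE-hard [4]. ∎

## 6. Conclusion

Observability of shared events keeps the current-state estimate in product form, but it does not do so for knowledge about the past. For independent, fully observable modules with one secret global state, strong opacity is already as hard as for arbitrary modular systems. A binary bound on the age of the secret lowers the complexity to coNEXPTIME. A-diagnosability of a box of fault states behaves differently: it is PSPACE-complete for independent modules, and EXPSPACE-complete with one shared observable event.
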